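# Minimax Interpolation versus Arbitrary Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare point values with arbitrary linear measurements for recovering a periodic function of $d$ variables and Sobolev smoothness $m$, with error measured in the Sobolev seminorm of order $s$, $0\le s<m$. Methods may be randomized, sequential and nonlinear. For stationary Gaussian processes, and also for Sobolev balls, the two minimax risks are asymptotically equivalent in exactly one case: $d=1$, $m=1$, $s=1/2$. In that case Fejér interpolation on a randomly shifted grid is asymptotically optimal among all methods. On the Gaussian class it is exactly minimax among all interpolations, for every sample size $n\ge2$. The same exact statement holds for a second loss, the average error of the first $n$ partial Fourier sums.

---

We want to recover a real function $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ from noiseless measurements

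$$Y_j=\lambda_j(f),\qquad j=1,\dots,n .$$

Each continuous linear functional $\lambda_j$ may depend on $Y_1,\dots,Y_{j-1}$ and on a random seed independent of $f$. The estimate $\tilde f$ is any measurable function of the seed and the data. We call the method an *interpolation* if all the measurements are point values, $Y_j=f(X_j)$.

The risk is $\mathbf E\|f-\tilde f\|_s^2$, where

$$\|g\|_s^2=\sum_{k\in\mathbb Z^d}|2\pi k|^{2s}|\hat g_k|^2$$

and $\|\cdot\|_0$ is the $L_2$ norm. Fix real numbers $0\le s<m$. Let $\mathcal F_m(L)$ consist of the centered stationary Gaussian processes on $\mathbb T^d$ with continuous paths and $\mathbf E\|f\|_m^2\le L$. Write $\rho_n^{\rm pt}$ for the minimax risk of interpolations over this class, and $\rho_n^{\rm lin}\le\rho_n^{\rm pt}$ for that of all methods.

For $s=0$ and a grid of step $h$ on the line, Golubev and Krymova found the minimax risk $\frac L2(h/\pi)^{2m}$. Zaytsev and Burnaev treated $m=1$ on rectangular grids in $\mathbb R^d$. In both works the data come from a grid.

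- *Golubev, G.K., Krymova, E.A.* On interpolation of smooth processes and functions. Probl. Inf. Transm. 49 (2013), 127–148. See also their talk *Minimax Interpolation of Smooth Random Processes*, S.A.P.S. X, Le Mans, 2015.
- *Zaytsev, A., Burnaev, E.* Minimax error of interpolation and optimal design of experiments for variable fidelity data. arXiv:1610.06731.

For $L_2$ loss, suitably randomized point values are known to be as good as arbitrary measurements, up to constant factors in the error and in the sample size.

- *Krieg, D.* Optimal Monte Carlo methods for $L^2$-approximation. Constr. Approx. 49 (2019), 385–403.
- *Krieg, D., Ullrich, M.* Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, Section 7.

We ask whether there is a Sobolev norm in which not even a constant factor is lost. We show that this happens for exactly one triple $(d,m,s)$, and that the optimal method is then the Golubev–Krymova filter.

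## Minimax Linear Measurements

Lower bounds rest on a standard fact. If $f$ is Gaussian, its conditional covariance given the seed and the data is the same as if the functionals actually used had been fixed in advance. So no method beats the best fixed functionals followed by the conditional mean. The latter is a linear map $A$, with risk

$$\sum_kF_k\|e_k-Ae_k\|_s^2,\qquad e_k(x)=e^{2\pi ik\cdot x},\quad F_k=\mathbf E|\hat f_k|^2. \tag{1}$$

- *Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.* Information-Based Complexity. Academic Press, 1988, Chapter 6.

Let $v_d$ be the volume of the unit ball, and put

$$\alpha=m-s,\qquad B_n=2\pi\Big(\frac{(d+2\alpha)n}{2\alpha v_d}\Big)^{1/d}.$$

If $N$ is the number of $k$ with $0<|2\pi k|\le B_n$, a Riemann sum gives

$$\sum_{0<|2\pi k|\le B_n}|2\pi k/B_n|^{2\alpha}=N-n+o(n). \tag{2}$$

**Proposition.** *As $n\to\infty$, $\ \rho_n^{\rm lin}=(1+o(1))\,LB_n^{-2\alpha}$.*

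This benchmark, and the method attaining it, come from the work of Mathé and Novak on linear Monte Carlo methods. We include the short proof.

- *Mathé, P.* $s$-Numbers in information-based complexity. J. Complexity 6 (1990), 41–66.
- *Novak, E.* Optimal linear randomized methods for linear operators in Hilbert spaces. J. Complexity 8 (1992), 22–36.

*Proof.* Take $F_k=c|2\pi k|^{-2s}$ on a symmetric set of $N$ nonzero frequencies, and $F_k=0$ elsewhere. In the norm $\|\cdot\|_s$, $f$ is then an isotropic Gaussian vector of dimension $N$ with variance $c$ per coordinate. After any $n$ measurements,

$$\mathbf E\|f-\tilde f\|_s^2\ge c(N-n). \tag{3}$$

Together with (2), this gives the lower bound.

For the upper bound, choose $B=(1+o(1))B_n$ so that the numbers $(1-|2\pi k/B|^{2\alpha})_+$ sum to at most $n$. They are then the inclusion probabilities of a random set of at most $n$ real Fourier coefficients. Measure these coefficients and estimate the others by zero. The risk at any fixed $f$ is at most $B^{-2\alpha}\|f\|_m^2$. ∎

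For $d=1$ and $h=1/n$ the benchmark is $(1+\frac1{2\alpha})^{-2\alpha}L(h/\pi)^{2\alpha}$. When $m=1$, its constant equals $4/9$ at $s=0$ and rises to the Golubev–Krymova value $1/2$ at $s=1/2$.

## Minimax Interpolation in the Dirichlet Norm

In this section and the next, $d=m=1$, $n\ge2$ and $h=1/n$. The quantity $\|g\|_{1/2}^2$ is the Dirichlet integral of the harmonic extension of $g$ to the unit disc.

Let $U$ be uniform on $[0,1]$ and $X_j=(j+U)h$. For $m=1$ the Golubev–Krymova filter is the Fejér kernel:

$$\bar f_*(x)=h\sum_{j=1}^nK(x-X_j)f(X_j),\qquad \hat K_k=(1-|k|/n)_+ .$$

For fixed $U$ this is Jackson's interpolation formula.

- *Jackson, D.* A formula of trigonometric interpolation. Rend. Circ. Mat. Palermo 37 (1914), 371–375.

**Theorem 1.** *For $d=m=1$, $s=1/2$ and every $n\ge2$,*

$$\rho_n^{\rm pt}=\rho_{n-1}^{\rm lin}=\frac L2\cdot\frac h\pi ,$$

*and $\bar f_*$ is a minimax interpolation. If the nodes of a minimax interpolation do not depend on the observed values, then they form an equidistant grid almost surely.*

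*Proof. Upper bound.* The $l$-th Fourier coefficient of $f-\bar f_*$ is

$$\hat f_l-\hat K_l\sum_j\hat f_{l+jn}e^{2\pi ijU}.$$

Consider a loss $\sum_l w_l|\hat g_l|^2$ with even weights $w_l\ge0$. Averaging over $U$ shows that the risk at a fixed $f$ is $\sum_kr_k|\hat f_k|^2$, where

$$r_k=w_k(1-\hat K_k)^2+\sum_{j\ne0}w_{k+jn}\hat K_{k+jn}^2 .$$

In particular,

$$r_k=(k/n)^2\,(w_{|k|}+w_{n-|k|}),\qquad |k|\le n. \tag{4}$$

Take $w_l=|l|/n$. Then $r_k=(k/n)^2$ for $|k|\le n$. If $|k|/n=j+t$ with an integer $j\ge1$ and $0\le t<1$, then

$$r_k=j+t+t(1-t)\le j+2t\le(k/n)^2 .$$

Hence, for every fixed $f$,

$$\mathbf E\|f-\bar f_*\|_{1/2}^2\le\frac{\|f\|_1^2}{2\pi n}. \tag{5}$$

Up to an additive constant, $\bar f_*$ depends only on the $n-1$ differences $f(X_j)-f(X_1)$. So (5) bounds both minimax risks.

*Lower bound.* Take $F_k=c/|2\pi k|$ for $0<|k|\le n$, with $c$ defined by $L=2\pi c\,n(n+1)$. By (3), any $n-1$ measurements leave a risk of at least $c(n+1)=L/(2\pi n)$.

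For interpolations, add to this process an independent Gaussian constant $\zeta$ of variance $\tau$. Observing $n$ values is the same as observing $n-1$ differences and $f(X_1)+\zeta$. The last observation lowers the Bayes risk by at most

$$\tau^{-1}\,\mathbf E\|f\|_{1/2}^2\;\mathbf Ef(0)^2,$$

uniformly in the nodes. Let $\tau\to\infty$.

*Uniqueness.* Multiply $F_{\pm n}$ by $1-t$, where $0\le t<1$, and redefine $c$ by $L=2\pi c\,n(n+1-2t)$. Again let $\tau\to\infty$.

Let $V$ be the space of trigonometric polynomials with frequencies $0<|k|\le n$ that are constant on the nodes, equipped with $\|\cdot\|_{1/2}$. Then $\dim V\ge n+1$, with strict inequality if two nodes coincide. Let $q$ be the squared norm of the projection of $e_n/\|e_n\|_{1/2}$ on $V$.

Given the differences, the conditional covariance is $cW^{-1}$. Here $W$ is the compression to $V$ of $I+\frac t{1-t}\Pi$, and $\Pi$ projects on the span of $e_{\pm n}$. Since $W^{-1}\ge2I-W$, minimaxity implies

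$$\mathbf E\dim V-\frac{2t}{1-t}\,\mathbf Eq\le n+1-2t .$$

Taking $t=0$ shows that the nodes are distinct almost surely. Letting $t\downarrow0$ gives $q=1$ almost surely. Thus $e^{2\pi inx}$ is constant on $n$ distinct nodes, and they are equidistant. ∎

## Minimax Interpolation of Partial Fourier Sums

Formula (4) also gives $r_k=(k/n)^2$ for the complementary weights $w_l=\hat K_l$. They define the loss

$$\|g\|_*^2=\sum_k\hat K_k|\hat g_k|^2=\frac1n\sum_{j=0}^{n-1}\|S_jg\|_0^2,$$

where $S_jg$ is the partial Fourier sum of order $j$. We now show that the shifted grid is the best design for this loss too.

**Theorem 2.** *For $d=m=1$ and every $n\ge2$, the minimax risk over $\mathcal F_1(L)$ of all interpolations under the loss $\|\cdot\|_*^2$ equals*

$$\frac L4\Big(\frac h\pi\Big)^2 .$$

*It is attained by $\bar f_*$.*

The lower bound needs an inequality valid for all designs. For distinct $x_1,\dots,x_n\in\mathbb T$, put

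$$v_k=(e_k(x_j))_{j\le n}\in\mathbb C^n,\qquad G=\sum_k\hat K_kv_kv_k^*,\qquad p_k=v_k^*G^{-1}v_k .$$

For the equidistant grid, $p_k=1$.

**Lemma 1.** *For any $n$ distinct nodes, $\sum_k\hat K_k^3\,p_k\le\sum_k\hat K_k^3$.*

*Proof.* Let $a,b$ be positive integers with $a+b=n$. Define the tent $\Lambda_a$ to equal $1$ at $0$, to vanish outside $(-b,a)$, and to be linear on $[-b,0]$ and $[0,a]$. Define the trapezoid $T_a$ to equal $1$ on $[-b,0]$, to vanish outside $(-n,a)$, and to be linear on $[-n,-b]$ and $[0,a]$. Comparing values at the break points gives

$$n\hat K_k=aT_a(k)+bT_b(k-a),\qquad \Lambda_a(k)+\Lambda_b(k+b)=T_a(k). \tag{6}$$

The matrix $G_a=\sum_kT_a(k)v_kv_k^*$ is positive definite, because any $n$ consecutive $v_k$ form a basis. Put $q_a(k)=v_k^*G_a^{-1}v_k$. Taking traces,

$$\sum_kT_a(k)q_a(k)=n,\qquad \sum_k\hat K_kp_k=n=\sum_k\hat K_k. \tag{7}$$

The unitary matrix $Z=\operatorname{diag}(e_1(x_j))$ maps $v_k$ to $v_{k+1}$. So the first identity in (6) says that $nG=aG_a+bZ^aG_bZ^{-a}$. Convexity of the matrix inverse gives

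$$np_k\le aq_a(k)+bq_b(k-a),$$

and likewise with $a$ and $b$ exchanged. Multiply the first inequality by $\Lambda_a(k)$ and the second by $\Lambda_b(k)$, and sum both over $k$. By (6) and (7),

$$n\sum_k(\Lambda_a+\Lambda_b)(k)\,p_k\le a\sum_kT_a(k)q_a(k)+b\sum_kT_b(k)q_b(k)=n^2 .$$

Now $(\Lambda_a+\Lambda_b)(k)=(1-|k|/a)_++(1-|k|/b)_+$, and these numbers sum to $n$. Multiplying by $ab$, we obtain

$$\sum_k\big[b(a-|k|)_++a(b-|k|)_+\big](p_k-1)\le0 .$$

Sum this over $a=1,\dots,n-1$. The bracket becomes $(y^3-y)/3$ with $y=n\hat K_k$, and the term linear in $y$ drops out by (7). ∎

*Proof of Theorem 2.* For $w_l=\hat K_l$ we have $r_k=(k/n)^2$ when $|k|\le n$, and $r_k\le\sum_j\hat K_{k+jn}=1$ when $|k|>n$. So the risk of $\bar f_*$ is at most $L/(2\pi n)^2$.

Conversely, take $F_k=c\hat K_k$ with $c\sum_k(2\pi k)^2\hat K_k=L$. We may assume that there are $n$ distinct nodes, since extra nodes only lower the Bayes risk. The conditional variance of $\hat f_k$ is $c(\hat K_k-\hat K_k^2p_k)$. By Lemma 1, the Bayes risk is at least

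$$c\sum_k\hat K_k^2(1-\hat K_k)=c\sum_k\hat K_k(1-\hat K_k)^2=\frac{L}{(2\pi n)^2}.$$

The first equality comes from the substitution $|k|\mapsto n-|k|$. ∎

On trigonometric polynomials of degree at most $n$,

$$\|g\|_0^2=\frac h{2\pi}\|g\|_{1/2}^2+\|g\|_*^2 .$$

The Golubev–Krymova risk $\frac L2(h/\pi)^2$ therefore splits into two equal halves, and no design can reduce either half. The two least favourable spectra used above are different, so this does not settle whether the grid is the best design for the $L_2$ loss itself.

## Minimax Efficiency of Interpolation

We return to general $d,m,s$ and show that Theorem 1 has no analogue elsewhere in the Sobolev scale.

**Theorem 3.** *Let $d\ge1$ and $0\le s<m$. If $(d,m,s)=(1,1,\frac12)$, then $\rho_n^{\rm pt}/\rho_n^{\rm lin}=1+1/n$ for $n\ge2$. In every other case,*

$$\liminf_{n\to\infty}\rho_n^{\rm pt}/\rho_n^{\rm lin}>1 .$$

The first assertion follows from Theorem 1. For the second, we show that a fully efficient design must confuse some frequency at the edge of the optimal band with frequency zero. This imposes a symmetry on the optimal filter, and only one triple has that symmetry.

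Dilate the torus to side length $B_n$ and give it the uniform probability measure. From now on $e_\omega(x)=e^{i\omega\cdot x}$ with $\omega\in(2\pi/B_n)\mathbb Z^d$, and $\|g\|_s^2=\sum_\omega|\omega|^{2s}|\hat g_\omega|^2$. Sums of the form $n^{-1}\sum_\omega$ are Riemann sums for a fixed multiple of $\int d\omega$. In these units the minimax interpolation risk is $\kappa_nL$ for every $L$, where $\kappa_n=\rho_n^{\rm pt}/(LB_n^{-2\alpha})$.

Let $\mathcal A_C$ be the set of functions $F\ge0$ on $\mathbb R^d$ with

$$F(\omega)\big(|\omega|^{2s}+|\omega|^{2m}\big)\le C(1+|\omega|)^{-2d-2}.$$

Put

$$\beta_n(F)=\inf_A\sum_\omega F(\omega)\|e_\omega-Ae_\omega\|_s^2 ,$$

where the infimum is over maps $Af=\sum_{j\le n}f(x_j)g_j$ with real functions $g_j$.

Replacing $F$ by its even part does not change $\beta_n(F)$, and an even $F\in\mathcal A_C$ is the spectrum of a process with continuous paths. Hence (1) gives $\beta_n(F)\le\kappa_n\sum_\omega F(\omega)|\omega|^{2m}$. By the Proposition, Theorem 3 is reduced to the following statement.

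**Lemma 2.** *Suppose that along some sequence $n\to\infty$, for each $C$ and uniformly in $F\in\mathcal A_C$,*

$$\beta_n(F)\le\sum_\omega F(\omega)|\omega|^{2m}+o(n). \tag{8}$$

*Then $(d,m,s)=(1,1,\frac12)$.*

*Proof.* All limits are taken along this sequence. Fix an integer $M\ge m+d+1$ and a smooth probability density $\psi$ supported in the unit ball. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

**Step 1. One random map for many spectra.** Consider the countable family consisting of

- $g(\omega)|\omega|^{-2s}\mathbf 1\{0<|\omega|\le1\}$, for polynomials $g$ with rational coefficients that are nonnegative on the unit ball;
- $|\hat\psi(\ell\omega)|^2$, for $\ell=1,2,\dots$;
- $\langle\omega\rangle^{-2M}$.

We claim that there are random maps $A=A_n$, each taking finitely many values, such that for every member $F$ of this family

$$\sum_\omega F(\omega)\,\mathbf E\|e_\omega-Ae_\omega\|_s^2\le\sum_\omega F(\omega)|\omega|^{2m}+o(n). \tag{9}$$

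Take members $F_1,\dots,F_r$ and $\varepsilon>0$. Associate with each deterministic $A$ the vector with coordinates

$$y_i=n^{-1}\sum_\omega F_i(\omega)\big(\|e_\omega-Ae_\omega\|_s^2-|\omega|^{2m}\big).$$

For large $n$, the convex hull of these vectors meets the set $\{\max_iy_i<\varepsilon\}$. Otherwise a separating hyperplane would give a convex combination of the $F_i$ violating (8). Letting $r\to\infty$ and $\varepsilon\to0$ slowly proves the claim.

Write $X$ for the random set of nodes of $A$. The last member of the family gives

$$\sum_\omega\langle\omega\rangle^{-2M}\,\mathbf E\|Ae_\omega\|_s^2=O(n). \tag{10}$$

**Step 2. The filter is determined.** Let $\mathcal E$ be the span of $\{e_\omega:0<|\omega|\le1\}$, with norm $\|\cdot\|_s$ and orthonormal basis $u_\omega=e_\omega/|\omega|^s$. Its dimension is $N$. Let $V\subset\mathcal E$ consist of the functions vanishing on $X$, and let $P$ be the orthogonal projection of $\mathcal E$ on $V^\perp$. Put $p_\omega=\|Pu_\omega\|_s^2\in[0,1]$. In this step, sums run over $0<|\omega|\le1$.

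Since $A=0$ on $V$, computing a Hilbert–Schmidt norm in a basis adapted to $V\oplus V^\perp$ gives

$$\sum\|u_\omega-Au_\omega\|_s^2=\dim V+\sum\|Pu_\omega-Au_\omega\|_s^2 .$$

We have $\dim V\ge N-n$. So (2) and (9) with $g=1$ imply

$$\sum\mathbf E\|Pu_\omega-Au_\omega\|_s^2=o(n). \tag{11}$$

We may therefore replace $A$ by $P$ in (9) for spectra of the first kind. This yields

$$\sum g(\omega)\mathbf Ep_\omega\ge\sum g(\omega)(1-|\omega|^{2\alpha})-o(n).$$

On the other hand, $\sum p_\omega\le n=\sum(1-|\omega|^{2\alpha})+o(n)$. Applying the last display to both $g$ and $\mathrm{const}-g$, we get

$$\sum g(\omega)\,\mathbf Ep_\omega=\sum g(\omega)(1-|\omega|^{2\alpha})+o(n). \tag{12}$$

As $0\le p_\omega\le1$, this extends by approximation to all Riemann integrable $g$.

Apply (12) to thin shells next to the unit sphere. We find nonrandom frequencies $\xi=\xi_n$ in the unit ball with $|\xi|\to1$ and $\mathbf Ep_\xi\to0$. Passing to a subsequence, we may assume $\xi\to\xi_*$. The function $a=Pe_\xi$ has its frequencies in the unit ball, so

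$$a=e_\xi\ \text{ on }X,\qquad \mathbf E\|a\|_j^2\le\mathbf Ep_\xi\to0\quad\text{for all }j\ge s. \tag{13}$$

**Step 3. Large holes are rare.** Let $x$ be uniform on the torus and independent of $A$. Write $\mathcal B(x,r)$ for the ball of radius $r$ about $x$, and put $\psi_x=\psi((\cdot-x)/\ell)$. If $\mathcal B(x,\ell)$ contains no node, then $A\psi_x=0$. Hence

$$\mathbf P\{X\cap\mathcal B(x,\ell)=\emptyset\}\le\frac{\mathbf E\|\psi_x-A\psi_x\|_s^2}{\|\psi_0\|_s^2}
=\frac{\sum_\omega|\hat\psi(\ell\omega)|^2\,\mathbf E\|e_\omega-Ae_\omega\|_s^2}{\sum_\omega|\hat\psi(\ell\omega)|^2|\omega|^{2s}} .$$

By (9), this is at most $C\ell^{-2\alpha}+o(1)$, with $C$ independent of $\ell$.

**Step 4. On the nodes, $e_\xi$ is slowly varying.** We first show that

$$\delta(x):=\sup_{\mathcal B(x,1)}\Big(\big||a|-1\big|+\sum_{j=1}^M|\nabla^ja|\Big)\to0\quad\text{in probability}. \tag{14}$$

Let $J=\lfloor s\rfloor+1$. By dilating a unisolvent set, choose $z_1,\dots,z_I\in\mathbb R^d$ such that any points $y_i$ with $|y_i-z_i|\le1$ determine polynomials of degree at most $2J$. By compactness, the coefficients of such a polynomial are bounded by a fixed multiple of its largest absolute value at the $y_i$.

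Fix $\ell$ and put $R=\ell(1+\max_i|z_i|)$. Sobolev's inequality, averaging over $x$, and (13) give

$$\mathbf E\sup_{\mathcal B(x,R)}|\nabla^ja|^2\to0,\qquad J\le j\le M .$$

Let $T$ be the Taylor polynomial of $a$ at $x$ of degree less than $J$. Then $a-T\to0$ in $C^M(\mathcal B(x,R))$, in probability.

By Step 3, with probability at least $1-CI\ell^{-2\alpha}-o(1)$ every ball $\mathcal B(x+\ell z_i,\ell)$ contains a node. At the nodes, $|a|=1$. On this event, therefore, the coefficients of $|T(x+\cdot)|^2-1$ tend to zero in probability. A polynomial of modulus one on $\mathbb R^d$ is constant, so by compactness $T$ approaches the set of constants of modulus one. Letting $\ell\to\infty$ proves (14).

Now put

$$\chi=\mathbf 1\{\delta\le1\}*\psi,\qquad b=\chi a+(1-\chi)e_\xi ,$$

where the convolution is with respect to Lebesgue measure. On the support of $\chi$, the function $a$ and its derivatives up to order $M$ are bounded by $2$. Thus $b$ is bounded in $C^M$ by a nonrandom constant.

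By (14), $1-\chi$ and its derivatives tend to zero in mean square. Bounded convergence now gives

$$b=e_\xi\ \text{ on }X,\qquad \mathbf E\int\big||b|^2-1\big|\to0,\qquad \mathbf E\|b\|_j^2\to0\quad(j=1,\dots,M). \tag{15}$$

**Step 5. The filter inherits a symmetry.** Let $D$ be a closed ball in the open set

$$\Omega=\{\eta:\ 0<|\eta|<1,\ 0<|\eta+\xi_*|<1\}.$$

Let $\Pi$ be the projection of $L_2$ on the frequencies in $D$. We identify functions with the corresponding multiplication operators, and put $W=\Pi b\Pi$. For large $n$, the ranges of $e_\xi\Pi$ and $W$ lie in $\mathcal E$.

In this step, $A$ and $P$ carry the norm $\|\cdot\|_0$ on their domains and $\|\cdot\|_s$ on their ranges. Since $\|\cdot\|_s\le\|\cdot\|_0$ on $\mathcal E$, the operator norm of $P$ is at most one. Write $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms.

For any frequency $\theta$, at most $Cn\min(1,|\theta|)$ frequencies $\eta\in D$ have $\eta+\theta\notin D$. Hence

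$$\|\langle\nabla\rangle^M(I-\Pi)b\Pi\|_{\rm HS}^2\le Cn\sum_\theta|\hat b_\theta|^2\langle\theta\rangle^{2M}\min(1,|\theta|)\le C'n\big(\|b\|_0\|b\|_1+\|b\|_M^2\big). \tag{16}$$

By (15), the expectation of the right side is $o(n)$. The same holds with $\bar b$ in place of $b$.

Since $b=e_\xi$ on $X$, we have $Ae_\xi\Pi=Ab\Pi$. Consequently

$$Pe_\xi\Pi-PW=(P-A)(e_\xi\Pi-W)+A(I-\Pi)b\Pi .$$

The first term has rank $O(n)$, so its expected trace norm is $o(n)$ by (11). The second is the product of $A\langle\nabla\rangle^{-M}$ and the operator in (16). By (10), (16) and the Cauchy–Schwarz inequality, its expected trace norm is also $o(n)$. Both $Pe_\xi\Pi$ and $PW$ are uniformly bounded in operator norm, so

$$\mathbf E\|Pe_\xi\Pi\|_{\rm HS}^2=\mathbf E\|PW\|_{\rm HS}^2+o(n).$$

Next, $WW^*=\Pi|b|^2\Pi-\Pi b(I-\Pi)\bar b\,\Pi$. Therefore

$$\|WW^*-\Pi\|_{\rm tr}\le\operatorname{rank}\Pi\int\big||b|^2-1\big|+\|(I-\Pi)\bar b\,\Pi\|_{\rm HS}^2 ,$$

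which has expectation $o(n)$. It follows that $\mathbf E\|PW\|_{\rm HS}^2=\mathbf E\|P\Pi\|_{\rm HS}^2+o(n)$. Combining the two relations,

$$\sum_{\eta\in D}|\eta+\xi|^{2s}\,\mathbf Ep_{\eta+\xi}=\sum_{\eta\in D}|\eta|^{2s}\,\mathbf Ep_\eta+o(n).$$

Use (12) and let $D$ vary. With $\varphi(t)=t^{2s}-t^{2m}$, we obtain

$$\varphi(|\eta+\xi_*|)=\varphi(|\eta|),\qquad\eta\in\Omega. \tag{17}$$

**Step 6. Solving (17).** Taking $\eta=-t\xi_*$ gives $\varphi(t)=\varphi(1-t)$ for $0<t<1$. As $t\to0$, the two sides are asymptotic to $t^{2s}$ and $2\alpha t$ respectively. Thus $2s=2\alpha=1$, that is, $s=1/2$ and $m=1$.

Now $\varphi(t)=t(1-t)$. So (17) says that every $\eta\in\Omega$ satisfies $|\eta|=|\eta+\xi_*|$ or $|\eta|+|\eta+\xi_*|=1$. These conditions describe a hyperplane and a line segment, which cover the nonempty open set $\Omega$ only if $d=1$. ∎

The proof gives no numerical value for the gap in the remaining cases.

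## Minimax Functional Recovery

Finally, replace $\mathcal F_m(L)$ by the Sobolev ball

$$\mathcal W_m(L)=\{f\in C(\mathbb T^d):\ \|f\|_m^2\le L\}.$$

The expectation in the risk is now over the seed alone. Denote the two minimax risks by $\rho_n^{\rm pt}[\mathcal W]$ and $\rho_n^{\rm lin}[\mathcal W]$.

**Theorem 4.** *Let $d\ge1$ and $0\le s<m$. Then $\rho_n^{\rm lin}[\mathcal W]=(1+o(1))LB_n^{-2\alpha}$. If $(d,m,s)=(1,1,\frac12)$, both risks equal $(1+o(1))L/(2\pi n)$, and $\bar f_*$ is asymptotically minimax among all methods. In every other case,*

$$\liminf_{n\to\infty}\rho_n^{\rm pt}[\mathcal W]/\rho_n^{\rm lin}[\mathcal W]>1 .$$

*Proof.* The upper bounds in the Proposition and in (5) hold for each fixed $f$. For the lower bounds we use Pinsker's device of a Gaussian prior that concentrates on the ball.

Work on the dilated torus. Consider either class of methods, and let $\kappa_n'L$ be its minimax risk on $\mathcal W_m(L)$. It suffices to treat sequences along which $\kappa_n'$ is bounded.

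Let $f$ be Gaussian with an even spectrum $F\in\mathcal A_C$. Both $\|f\|_m^2$ and $\|f\|_s^2$ have mean and variance $O(n)$, uniformly in $F$. So, for a suitable $C'$, the event

$$\|f\|_m^2\le L_n:=\sum_\omega F(\omega)|\omega|^{2m}+n^{3/4},\qquad \|f\|_s^2\le C'n$$

has probability $1-o(1)$.

Take a method with risk at most $\kappa_n'L_n+1$ on $\mathcal W_m(L_n)$, and project its output on the ball $\{\|g\|_s^2\le C'n\}$. On the event above, the projection does not increase the loss. Off that event the loss is at most $2\|f\|_s^2+2C'n$, which contributes $o(n)$ by the Cauchy–Schwarz inequality. The Bayes risk is therefore at most

$$\kappa_n'\sum_\omega F(\omega)|\omega|^{2m}+o(n),$$

uniformly in $F\in\mathcal A_C$.

For arbitrary measurements, take $F=|\omega|^{-2s}\mathbf 1\{0<|\omega|\le1\}$. Then (2) and (3) give $\liminf\kappa_n'\ge1$. For interpolations, $\liminf\kappa_n'\le1$ implies (8), and Lemma 2 gives $(d,m,s)=(1,1,\frac12)$. ∎

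- *Pinsker, M.S.* Optimal filtration of square-integrable signals in Gaussian noise. Probl. Inf. Transm. 16 (1980), 120–133.
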